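# Calibrated Source-Function Weighting: Locally Optimal Pointwise Transfer Learning without Non-Orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source regression function can help to estimate a target function when their ratio is smooth. Lin and Li (2023) stated a pointwise normal limit for a source-function weighted estimator, assuming two derivatives, a source without zeros, and local non-orthogonality. We correct the variance in that theorem and then develop a theory without these assumptions. We construct a calibrated estimator whose risk at every source–target pair is bounded by an explicit modulus. Any Hölder exponents above $1/2$ are allowed, the errors need only a finite variance, and the source may vanish or change sign. For Gaussian errors, and a source sample larger than the target sample by a logarithmic factor, the modulus is also a local minimax lower bound, with no logarithmic gap. The neighborhoods in this bound have the smallest possible order of radius. We also obtain a limit law valid uniformly over the model and honest confidence intervals of locally optimal length. For a large source sample and a source without zeros, a one-sided confidence bound attains the optimal constant.

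## 1 Introduction

### 1.1 Problem setup

Transfer learning uses a large sample from a source population to improve inference about a target population from which few data are available. In nonparametric regression, a natural device is to multiply an estimate of the source function $r^P$ by a fitted factor $\xi$, so that the product approximates the target function $r^Q$. The device goes back to estimation with a parametric start (Hjort and Glad, 1995). It pays off when $\xi$ is easier to estimate than $r^Q$.

Lin and Li (2023) built their source-function weighted transfer learning estimator (sw-TLE) in this way. Their main result, Theorem 2.1, is a normal limit at a point $x$. It requires $r^P$ to have no zeros, and it requires a non-orthogonality that amounts to $r^P(x)r^Q(x)\ne0$. Shifting the source by a constant removes its zeros, but in general it also destroys the extra smoothness of the ratio. The theorem gives no lower bound. This leads to the following question.

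- *How accurately can $r^Q(x)$ be estimated with the help of a given source, which may be weak or zero, and can one procedure attain this accuracy for all sources?*

### 1.2 Main idea and contribution

The target data inform us about $\xi$ only where $r^P$ is not small. The best weights for estimating $\xi(x)$ therefore depend on the unknown shape of $r^P$. We compute them from a pilot estimate and repair them repeatedly with fresh source data. The repairs contract geometrically, so the final weights perform like those of an oracle.

*a) A corrected limit law.* The source variance in Theorem 2.1(i) and (iii) of Lin and Li is incorrect. Proposition 2.1 gives the right one.

*b) Local minimax optimality.* Theorem 2.2, our main result, bounds the pointwise risk source by source and gives a matching local lower bound. Theorem 3.2 shows that the localization cannot be made finer.

*c) Inference without non-orthogonality.* Theorem 2.3 gives a uniform limit law, shows when it is normal, and yields honest intervals. Theorem 3.1 gives efficiency with the exact constant.

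### 1.3 Review of related work

The closest result is that of Du et al. (2017). For Hölder exponents $\alpha,\beta<1$ and bounded errors, they bound the integrated risk by the sum of the usual rates for the source and for the factor. In the multiplicative model they need a source bounded away from zero. Lin and Reimherr (2024, 2025), Cai and Pu (2024), and Halconruy, Bobbia and Lejamtel (2026) obtain minimax results for offset, transformation and cellwise transfer. These concern worst-case integrated risk, whereas we study the risk at a given point and a given source, together with limit laws. Holzmann and Meister (2026) give pointwise theory for the different problem of a smooth density ratio.

Several of our tools are borrowed. The modulus of continuity and its duality with minimax linear weights are due to Donoho (1994), whose theory covers a known source. The one-sided efficiency criterion is from Armstrong and Kolesár (2018), and function-by-function benchmarks appear in Cai and Low (2015). The exponent at a zero of the source is the degenerate-design exponent of Gaïffas (2005). Hoffmann and Reiss (2008) threshold a noisy operator, as we do. Our recursion is a statistical form of iterative refinement (Wilkinson, 1963), related in purpose to higher-order bias correction (Robins et al., 2008). We also use medians of independent estimates (Nemirovsky and Yudin, 1983) and sparse mixtures (Ingster, 1997).

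### 1.4 Article structure

Section 2 presents the model, the estimator and the main theorems. Section 3 contains extensions, Section 4 gives explicit rates, and Section 5 concludes. Proofs are in the Supplement Material.

## 2 Methodology for nonparametric models without non-orthogonality

### 2.1 Models

We observe two independent samples with fixed designs in $[0,1]$:
$$\text{(P-model)}\quad Y_j^P=r^P(X_j^P)+\varepsilon_j^P,\quad j\le m;\qquad \text{(Q-model)}\quad Y_i^Q=r^Q(X_i^Q)+\varepsilon_i^Q,\quad i\le n.$$
Within each sample the errors are i.i.d. from a fixed centered law, with variance $\sigma_P^2$ or $\sigma_Q^2$ in $(0,\infty)$. Fix $x\in(0,1)$, and write $g=r^P$ and $\theta=r^Q(x)$.

For $s>0$ and $\ell=\lceil s\rceil-1$, let $\|f\|_s$ be the larger of $\|f\|_\infty$ and the $(s-\ell)$-Hölder constant of $f^{(\ell)}$. Put $H(s,L)=\{f:\|f\|_s\le L\}$. Our conditions are as follows.

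**C1.** $r^Q=\xi g$, where $(g,\xi)\in\mathcal F=H(\alpha,L)\times H(\beta,M)$ and $\alpha,\beta>1/2$.

**C2.** In each design, of size $N\in\{m,n\}$, every interval $I\subset[0,1]$ with $|I|\ge D\log N/N$ contains between $N|I|/D$ and $DN|I|$ points.

The conditions of Lin and Li imply C1 and C2 with $\alpha=\beta=2$. We regard $\alpha,\beta,L,M,D,\sigma_P,\sigma_Q$ as known. Constants $c,C>0$ may depend on these, on $x$, and on tuning constants that are held fixed. All results are for sufficiently large $n$.

We write $\|\cdot\|$ for the Euclidean norm, identify a function with its vector of values at the target design, and multiply vectors coordinatewise. Put $\epsilon_N=N^{-\alpha/(2\alpha+1)}$, and let $z_p$ be the standard normal $p$-quantile.

### 2.2 The original estimator

Let $\tilde Y^P(t)$ and $\tilde Y^Q(t)$ be the responses at the design points nearest to $t$, and let $K_h=h^{-1}K(\cdot/h)$. The sw-TLE is
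$$\hat r_a^Q(x)=\hat r^P(x)\,\frac{\int K_{h^Q}(t-x)\hat r^P(t)\tilde Y^Q(t)\,dt}{\int K_{h^Q}(t-x)\hat r^P(t)^2\,dt},\qquad \hat r^P=K_{h^P}*\tilde Y^P.$$
Lin and Li assume that $g,r^Q\in C^2$, that $g$ has no zeros, and that $K$ is a symmetric $C^2$ kernel. In each design, the set of points nearest to $X_i$ has length $(1+o(1))/(N\varphi(X_i))$, for a smooth positive design function $\varphi^P$ or $\varphi^Q$. Each bandwidth satisfies $Nh\to\infty$ and $Nh^5\to0$.

**Proposition 2.1.** *Assume these conditions, with $K\ge0$ supported on $[-1,1]$. Put $s^2=1/(mh^P)+1/(nh^Q)$. Suppose that $1/(mh^Ps^2)\to\pi$ and $h^Q/h^P\to\varrho\in[0,\infty]$. Then*
$$\frac{\hat r_a^Q(x)-\theta}{s}\xrightarrow{d}N\Big(0,\ \pi\,\frac{\xi(x)^2\sigma_P^2}{\varphi^P(x)}\,\kappa(\varrho)+(1-\pi)\frac{\sigma_Q^2}{\varphi^Q(x)}\int K^2\Big),$$
*where $\kappa(\varrho)=\int(K-K*K_\varrho)^2$, with $\kappa(0)=0$ and $\kappa(\infty)=\int K^2$.*

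**Remark 2.1.** Lin and Li have $4\int K^2$ in place of $\kappa(\varrho)$, if their $\int_0^1K^2$ is read as $\int K^2$. Since $\kappa(\varrho)\le2\int K^2$, their parts (i) and (iii) fail for every such kernel. Their part (ii), where $\pi=0$, is confirmed. The source error enters the estimator twice with opposite signs, as in multiplicative bias reduction (Linton and Nielsen, 1994).

### 2.3 The calibrated method

From now on $m\ge n$. A *local estimator with window $h$* at $t$ is the linear estimator of Lemma S.1, with $s=\alpha$, on an interval of length $h$ containing $t$. Order the source sample by its design and split it into three interleaved parts.

*Step 1: the source value.* From the first part compute the local estimator $\hat g(x)=\sum_ju_jY_j^P$ with window $h$. The default is $h=m^{-1/(2\alpha+1)}$. Put
$$s_P=\sigma_P\|u\|,\qquad B_P=L\sum_j|u_j|\,|X_j^P-x|^\alpha.$$

*Step 2: a screened pilot.* Split the second part into $\lceil24\log m\rceil$ interleaved groups. From each group compute the local estimator at $X_i^Q$ with window $(\log m/m)^{1/(2\alpha+1)}$. Let $\bar g_i$ be the median of these estimates, truncated to $[-L,L]$. Let $\rho=C(\log m/m)^{\alpha/(2\alpha+1)}$ be the error bound of Lemma S.2. For a tuning constant $A\ge24$, set
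$$v_i=\bar g_i\,1\{|\bar g_i|>A\rho\},\qquad \tau=(A+1)\rho.$$

*Step 3: calibration.* For $k\ge1$, let group $k$ consist of the points of the third part whose rank is $2^{k-1}$ modulo $2^k$. These groups are disjoint. Let $Z_k\in\mathbb R^n$ collect the local estimators from group $k$ at the target points, with the narrow window $h_k=C(\log n/n+2^k/m)$.

For $y,w\in\mathbb R^n$ and a linear functional $R$, define
$$(T_yw)(\delta)=\sum_iw_iy_i\delta(X_i^Q),\qquad \|R\|_*=\sup_{\delta\in H(\beta,M)}|R(\delta)|.$$
Put $\zeta=\sqrt{n/m}+\sqrt n(\log n/n)^\alpha$, so that $\zeta\le2$. Choose $\lambda\ge16C_1\zeta$, where $C_1$ is the constant of Lemma S.4. Let $\lambda_k=2^{k-1}\lambda$, and let $J$ be the least positive integer with $\lambda_{J+1}>LM\sqrt n$. Start from $R_0(\delta)=\delta(x)$ and compute, for $k=1,\dots,J$,
$$w_k=\arg\min_{w\in\mathbb R^n}\big\{\lambda_k\|w\|+\|R_{k-1}-T_vw\|_*\big\},\qquad R_k=R_{k-1}-T_{Z_k}w_k.\tag{2.1}$$
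Each program is convex, and we take its minimizer of least norm. With $W=\sum_{k\le J}w_k$, the *calibrated sw-TLE* is
$$\hat r^Q(x)=\hat g(x)\hat\xi(x),\qquad \hat\xi(x)=\sum_iW_iY_i^Q.\tag{2.2}$$
The weights use no target responses. We put $s_Q=\sigma_Q\|W\|$ and $B_Q=\|R_J\|_*$.

The first weights $w_1$ would be minimax linear weights if $v$ were the true source. The later rounds measure and remove the bias caused by the difference between $v$ and $g$.

### 2.4 Local minimax optimality

For $y\in\mathbb R^n$, define the modulus
$$\omega(y,\lambda)=\max\{\delta(x):\ \delta\in H(\beta,M),\ \|y\delta\|\le\lambda\}.$$
Let $g^\tau=g\,1\{|g|>\tau\}$ be the part of the source above the noise level. Our benchmark is
$$\Omega(g,\xi)=\big(|g(x)|+\epsilon_m\big)\,\omega(g^\tau,1)+|\xi(x)|\,\epsilon_m.\tag{2.3}$$

**Theorem 2.2.** *Assume C1 and C2. Keep $A$ and $\lambda$ fixed, and use the default $h$.*

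*(i) If $\hat\xi(x)$ is truncated to $[-M,M]$, then for every $(g,\xi)\in\mathcal F$,*
$$\big\{E(\hat r^Q(x)-\theta)^2\big\}^{1/2}\le C\,\Omega(g,\xi).$$

*(ii) Let the errors be Gaussian. There are constants $C_0=C_0(\alpha,D)$ and $C_*$ with the following property. Let $(g,\xi)\in\mathcal F_0=H(\alpha,L/C_0)\times H(\beta,M/2)$, and suppose that*
$$m\ge n\log m\qquad\text{or}\qquad |g(x)|\notin(\epsilon_m,C_*\tau].\tag{2.4}$$
*Let*
$$\mathcal N=\{(g',\xi')\in\mathcal F:\ \|g'-g\|_\infty\le C_*\tau,\ |\xi'(x)-\xi(x)|\le\omega(g^\tau,1)\}.$$
*Then*
$$\inf_{\tilde\theta}\sup_{(g',\xi')\in\mathcal N}E\,|\tilde\theta-g'(x)\xi'(x)|\ge c\,\Omega(g,\xi).$$
*Moreover, every confidence interval with coverage at least $1-a>1/2$ on $\mathcal N$ has expected length at least $c_a\Omega(g,\xi)$ at some point of $\mathcal N$.*

**Remark 2.2.** The competitor in (ii) is told the neighborhood $\mathcal N$, and hence the shape of the source. The calibrated estimator matches it without this knowledge. For a fixed $g$, condition (2.4) holds for all large $n$. When (2.4) fails, the proof loses at most a factor $\sqrt{\log m}$.

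### 2.5 Limit law and confidence intervals

The limit theory uses the following condition as $n\to\infty$.

**C3.** $24\le A\le\log n$, $\ 1/\log n\le\lambda\le C$, $\ \zeta/\lambda\to0$, and $m^{-1}\log^2m\le h\le m^{-1/(2\alpha+1)}$.

For fixed $A$ and $\lambda$ and the default $h$, it says only that $n/m\to0$.

Let $\mu_P=E\hat g(x)$ and $\mu_Q=\sum_iW_ir^Q(X_i^Q)$. Define $N_P=(\hat g(x)-\mu_P)/s_P$ and $N_Q=(\hat\xi(x)-\mu_Q)/s_Q$. If $W=0$, take $N_Q$ to be an independent standard normal variable. Finally, put $\hat s^2=\hat g(x)^2s_Q^2+\hat\xi(x)^2s_P^2$.

**Theorem 2.3.** *Under C1–C3, the following hold along every sequence of pairs in $\mathcal F$.*

*(i) We have $\hat r^Q(x)=(\mu_P+s_PN_P)(\mu_Q+s_QN_Q)$, where*
$$(N_P,N_Q)\xrightarrow{d}(N_1,N_2)\sim N(0,I_2),\qquad|\mu_P-g(x)|\le B_P,\qquad|\mu_Q-\xi(x)|\le B_Q+o_p(1)s_Q.$$

*(ii) Suppose $P(W\ne0)\to1$, and put $t_P=\mu_P/s_P$ and $t_Q=\mu_Q/s_Q$. If $|t_P|+|t_Q|\to\infty$ in probability, then*
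$$(\hat r^Q(x)-\mu_P\mu_Q)/\hat s\xrightarrow{d}N(0,1).$$
*If instead $(t_P,t_Q)\to(t_1,t_2)\in\mathbb R^2$ in probability, then $\hat r^Q(x)/(s_Ps_Q)\xrightarrow{d}(t_1+N_1)(t_2+N_2)$, which is not normal.*

*(iii) Let $I_P$ be the interval $\hat g(x)\pm(B_P+z_{1-a/4}s_P)$. Let $I_Q$ be the interval $\hat\xi(x)\pm(B_Q+z_{1-a/4}s_Q)$ intersected with $[-M,M]$. Then $I=\{yy':y\in I_P,\ y'\in I_Q\}$ satisfies*
$$\liminf_{n\to\infty}\ \inf_{\mathcal F}P(\theta\in I)\ge1-a.$$
*For fixed $A$ and $\lambda$ and the default $h$, also $E|I|\le C_a\Omega(g,\xi)$ on $\mathcal F$.*

Under-smoothing gives a normal limit centered at the truth.

**Corollary 2.4.** *Fix $(g,\xi)\in\mathcal F$. Suppose either that $g(x)\ne0$, or that $\xi(x)\ne0$ and $|g(t)|\asymp|t-x|^q$ near $x$ for some $q>0$. Under C2 and C3, with $\lambda\to0$ and $h=o(m^{-1/(2\alpha+1)})$,*
$$(\hat r^Q(x)-r^Q(x))/\hat s\xrightarrow{d}N(0,1).$$

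## 3 Extensions

We first show that calibration can preserve even the optimal constant. We assess a lower confidence bound by a quantile of its distance below $\theta$.

**Theorem 3.1.** *Assume C1–C3 with $A\to\infty$ and the default $h$. Let $g$ be fixed and without zeros, and let $\epsilon_m=o(n^{-\beta/(2\beta+1)})$. For $0<a<p<1$, put*
$$\lambda=\sigma_Q(z_{1-a}+z_p)/2,\qquad\Delta=2|g(x)|\,\omega(g,\lambda),\qquad\underline\theta=\hat r^Q(x)-|\hat g(x)|(B_Q+z_{1-a}s_Q).$$
*For every $\eta\in(0,1)$, uniformly in $\xi\in H(\beta,M)$,*
$$P(\underline\theta\le\theta)\ge1-a-o(1),\qquad P\big(\theta-\underline\theta\le(1+\eta)\Delta\big)\ge p-o(1).$$
*For Gaussian errors, no statistic satisfies both statements with $1-\eta$ in place of $1+\eta$, even if $g$ is known.*

The radius $\tau$ in Theorem 2.2 exceeds the pointwise rate $\epsilon_m$ by a power of $\log m$. This is necessary: shrinking the radius by a constant factor can cost a power of $n$.

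**Theorem 3.2.** *Assume C2 and Gaussian errors. Keep $A$ fixed and let $m=\lceil n^{1+1/(16\alpha+8)}\rceil$. Let $\mathcal R(g,r)$ be the minimax root mean squared error over $\{(g',\xi')\in\mathcal F:\|g'-g\|_\infty\le r\}$. There are $c,c'>0$ such that every estimator $\tilde\theta$ satisfies*
$$E|\tilde\theta-\theta|\ge n^{c'}\,\mathcal R(g,c\tau)\quad\text{at some }(g,\xi)\in\mathcal F_0.$$

The theory of the calibrated estimator also covers random designs independent of the errors, with densities bounded above and away from zero. For large $D$, Chernoff's inequality and a union bound over grid intervals give C2 with probability $1-O(n^{-2})$. On that event the results hold conditionally on the designs.

## 4 Examples

**Corollary 4.1.** *(i) Let $g$ be fixed, with $|g(t)|\asymp|t-x|^q$ near $x$ for some $q\ge0$. For $A$ and $\lambda$ in the ranges of C3,*
$$\omega(g^\tau,\lambda)\asymp(\lambda^2/n)^{\beta/(2\beta+2q+1)}+\tau^{\beta/q},$$
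*where the last term is absent if $q=0$.*

*(ii) If $A$ is fixed, $\beta\ge\alpha$ and $m\ge n\log m$, then $\sup_{\mathcal F}\Omega\le C\epsilon_n$.*

By (ii), the calibrated estimator is then never slower than the target-only rate $\epsilon_n$. Part (i) and (2.3) give the following locally optimal rates for fixed functions.

| Situation at $x$ | Order of $\Omega$ |
|---|---|
| $g(x)\ne0$, $\xi(x)\ne0$ | $n^{-\beta/(2\beta+1)}+m^{-\alpha/(2\alpha+1)}$ |
| $g(x)\ne0$, $\xi(x)=0$ | $n^{-\beta/(2\beta+1)}$ |
| $g(x)=0$, $\xi(x)\ne0$ | $m^{-\alpha/(2\alpha+1)}$ |
| $g$ has a zero of order $q$, $\xi(x)=0$ | $m^{-\alpha/(2\alpha+1)}\{n^{-\beta/(2\beta+2q+1)}+\tau^{\beta/q}\}$ |

Only the first row satisfies non-orthogonality. The excluded points are those where transfer can help most. For $\alpha=\beta=2$ and $q=1$, the last two rows give $m^{-2/5}$ and $m^{-2/5}n^{-2/7}$, against $n^{-2/5}$ in the first.

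## 5 Conclusions and future works

Non-orthogonality is not needed for pointwise transfer. The value of a source is measured by (2.3), and one estimator attains this benchmark for all sources.

Some questions remain open. We have not treated exponents at most $1/2$, multivariate covariates, several sources, or the cost of solving (2.1). The risk theory assumes $m\ge n$, with a possible logarithmic gap outside (2.4), and the limit law of the new estimator assumes $n/m\to0$. The smoothness constants are taken as known. Honest intervals generally require this (Low, 1997), but an adaptive point estimator would be of interest.

# Supplement Material

Put $\gamma=\min(\alpha,\beta,1)>1/2$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported on $[-1,1]$ and equals $1$ on $[-1/2,1/2]$. An *$s$-bump of width $b\le1$* at $t_0$ is the function $cb^s\psi((\cdot-t_0)/b)$. Its norm $\|\cdot\|_s$ is at most a constant times $c$. The same is true of a sum of bumps with disjoint supports.

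## S.1 Lemmas

**Lemma S.1.** *Take a design of size $N$ satisfying C2, and retain every $p$-th point. Let $I\subset[0,1]$ have length $h\ge C(\log N+p)/N$, and let $t\in[0,1]$ be within distance $h$ of $I$. There are weights $u_j$ on the retained points in $I$ that reproduce at $t$ all polynomials of degree less than $s$, with*
$$|u_j|\le\frac{Cp}{Nh},\qquad\sum|u_j|\le C,\qquad\|u\|^2\asymp\frac p{Nh},\qquad\Big|\sum u_jf(X_j)-f(t)\Big|\le C\|f\|_sh^s.$$

*Proof.* Cut $I$ into $2\ell+1$ equal pieces. Each odd piece contains at least $N'\asymp Nh/p$ retained points. Form $N'$ disjoint tuples, each with one point from every odd piece. Within a tuple the points are at least $h/(2\ell+1)$ apart, so their Lagrange weights at $t$ are bounded. Average these weights over the tuples. The lower bound on $\|u\|$ follows from $\sum u_j=1$, and the last bound from Taylor's theorem. ∎

**Lemma S.2.** *For a suitable constant in $\rho$, the event $\mathcal E=\{\max_i|\bar g_i-g_i|\le\rho\}$ has probability at least $1-m^{-2}$. On $\mathcal E$,*
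$$|g_i-v_i|\le|v_i|/A\quad\text{whenever }v_i\ne0,\tag{S.1}$$
*and $v_i\ne0$ whenever $|g_i|>\tau$. Consequently $\omega(v,\lambda)\le(1+1/A)\,\omega(g^\tau,\lambda)$.*

*Proof.* By Lemma S.1, we can choose the constant so that each group estimate has mean squared error at most $\rho^2/4$. It then errs by more than $\rho$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-(24\log m)/8}=m^{-3}$. Take a union bound over $i\le n$.

The claims about $v_i$ are immediate, and they give $|g^\tau_i|\le(1+1/A)|v_i|$. Finally, rescaling $\delta$ shows that $\omega(y,c\lambda)\le c\,\omega(y,\lambda)$ for $c\ge1$. ∎

**Lemma S.3.** *For every continuous linear functional $R$ on $C[0,1]$ and every $\lambda>0$,*
$$\min_w\{\lambda\|w\|+\|R-T_vw\|_*\}=\max\{R(\delta):\delta\in H(\beta,M),\ \|v\delta\|\le\lambda\}.$$
*If $w\ne0$ is a minimizer and $\delta$ is a maximizer, then $w/\|w\|=v\delta/\lambda$.*

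*Proof.* The function $\lambda\|w\|+R(\delta)-\langle w,v\delta\rangle$ is continuous, convex in $w$ and affine in $\delta$. The set $H(\beta,M)$ is convex, symmetric and compact. The minimax theorem therefore allows us to exchange the extrema. The infimum over $w$ is $R(\delta)$ if $\|v\delta\|\le\lambda$, and $-\infty$ otherwise. At optimizers we obtain $\langle w,v\delta\rangle\ge\lambda\|w\|$, which forces equality in the Cauchy–Schwarz inequality. ∎

**Lemma S.4.** *There is a constant $C_1\ge1$ such that, for fixed $w$ and $k\le J$,*
$$\big\{E\|T_{Z_k-g}w\|_*^2\big\}^{1/2}\le C_12^{k-1}\zeta\|w\|.$$

*Proof.* Since $\lambda\ge\sqrt{n/m}$, we have $2^J\le C\sqrt m$. Thus $h_k\le1$ and Lemma S.1 applies. Write $Z_k-g=f+V\varepsilon^P$, where $f$ is the bias vector. As $\alpha>1/2$,
$$\|T_fw\|_*\le M\|f\|\|w\|\le C\sqrt n\,h_k^\alpha\|w\|\le C2^{k/2}\zeta\|w\|.$$

The absolute row sums of $V$ are bounded. Each column has at most $Cnh_k$ nonzero entries, each of size at most $C2^k/(mh_k)$. Schur's test gives $\|V\|_{op}^2\le C2^kn/m$.

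Fix $s\in(1/2,\gamma)$, and expand $\delta\in H(\beta,M)$ as $\sum_{j\ge0}c_j\phi_j$, where $\phi_j(t)=\cos(\pi jt)$. The even periodic extension of $\delta$ is $\gamma$-Hölder. Parseval's identity applied to its increments gives $\sum_{2^r\le j<2^{r+1}}c_j^2\le C2^{-2r\gamma}$. Hence $\sum_j(1+j)^{2s}c_j^2\le C$, and the series converges uniformly. By Cauchy–Schwarz,
$$E\|T_{V\varepsilon^P}w\|_*^2\le C\sum_j(1+j)^{-2s}E\langle w\phi_j,V\varepsilon^P\rangle^2\le C\|V\|_{op}^2\|w\|^2.\qquad∎$$

The next lemma is the core of the argument. Put
$$d_k=\lambda_k\|w_k\|,\qquad e_k=\|T_{Z_k-g}w_k\|_*,\qquad\bar e=\sum_{k\le J}e_k,\qquad\nu=C_1\zeta/\lambda\le1/16.$$

**Lemma S.5.** *Let $v$ be a fixed vector satisfying (S.1) and $\max_i|v_i|\le L$. Then $d_1\le\omega(v,\lambda)$, $(E\bar e^2)^{1/2}\le2\nu d_1$, and*
$$\lambda\sum_{k\ge2}\|w_k\|\le d_1/6+3\bar e,\tag{S.2}$$
$$B_Q+\lambda\|W\|\le(1+7/A)\,\omega(v,\lambda)+5\bar e,\tag{S.3}$$
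$$|\mu_Q-\xi(x)|\le B_Q+\bar e.\tag{S.4}$$

*Proof.* Let $S_k=R_{k-1}-T_vw_k$. Lemma S.3 gives $d_1+\|S_1\|_*=\omega(v,\lambda)$, and shows that every $w_k$ vanishes where $v$ does. By (S.1), we can write $g_i=v_i(1+\eta_i)$ on the support of $v$, with $|\eta_i|\le1/A$. Therefore
$$R_k=S_k-T_v(\eta w_k)-T_{Z_k-g}w_k.$$
Using $w=-\eta w_k$ as a competitor in round $k+1$ gives
$$d_{k+1}+\|S_{k+1}\|_*\le\|S_k\|_*+2d_k/A+e_k.\tag{S.5}$$

For a bound in the other direction, compare $w_k$ with $w_k+u$ in round $k$. This gives $\|S_k-T_vu\|_*\ge\|S_k\|_*-\lambda_k\|u\|$ for every $u$. Taking $u=\eta w_k+w_{k+1}$ yields
$$\|S_{k+1}\|_*\ge\|S_k\|_*-d_k/A-d_{k+1}/2-e_k.$$
Combining this with (S.5), we obtain the contraction
$$d_{k+1}\le6d_k/A+4e_k.\tag{S.6}$$
These inequalities also hold for $k=J$, with $w_{J+1}=0$ and $S_{J+1}=R_J$. Indeed, $\|T_vw\|_*\le LM\sqrt n\|w\|$ and $\lambda_{J+1}>LM\sqrt n$, so zero is the minimizer in round $J+1$.

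Since $w_k$ is independent of $Z_k$, Lemma S.4 gives $Ee_k^2\le\nu^2Ed_k^2$. As $6/A+4\nu\le1/2$, inequality (S.6) gives $(Ed_k^2)^{1/2}\le2^{1-k}d_1$. The bound on $\bar e$ follows.

Summing (S.6), and then (S.5), gives
$$\sum_{k\ge2}d_k\le8d_1/A+6\bar e,\qquad B_Q\le\|S_1\|_*+3d_1/A+2\bar e.$$
Since $\lambda\|w_k\|\le d_k/2$ for $k\ge2$, these imply (S.2) and (S.3). Finally,
$$T_gW-R_0=-R_J-\sum_{k\le J}T_{Z_k-g}w_k.$$
Evaluating this identity at $\xi$ gives (S.4). ∎

## S.2 Proofs of the results in Sections 2–4

*Proof of Proposition 2.1.* Write $\langle f\rangle=\int K_{h^Q}(t-x)f(t)\,dt$ and $e=\hat r^P-g$. Define the step functions $\tilde\varepsilon^P$ and $\tilde\varepsilon^Q$ in the same way as $\tilde Y^P$ and $\tilde Y^Q$. Uniformly near $x$, under-smoothing gives $e=K_{h^P}*\tilde\varepsilon^P+o(s)$ and $Ee^2=O(s^2)$. In particular $\langle(\hat r^P)^2\rangle\to g(x)^2$ in probability.

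Let $\hat\xi_a$ be the ratio in the definition of $\hat r_a^Q(x)$. Since $\tilde Y^Q=\xi g+\tilde\varepsilon^Q+O(1/n)$,
$$\langle(\hat r^P)^2\rangle(\hat\xi_a-\xi(x))=\langle\hat r^Pg\,(\xi-\xi(x))\rangle+\langle\hat r^P\tilde\varepsilon^Q\rangle-\xi(x)\langle\hat r^Pe\rangle+O_p(1/n).$$
We treat the three terms in turn.

- By symmetry of $K$, the first is $O((h^Q)^2)+O_p(h^Qs)=o_p(s)$.
- The second is $g(x)\langle\tilde\varepsilon^Q\rangle+o_p(s)$. Indeed, given the source, the remainder is centered with variance at most $C\langle(\hat r^P-g(x))^2\rangle/(nh^Q)$.
- In the third, $\langle\hat r^Pe\rangle=g(x)\langle e\rangle+O_p(h^Qs+s^2)$.

It follows that
$$\hat r_a^Q(x)-\theta=\xi(x)(G*\tilde\varepsilon^P)(x)+\langle\tilde\varepsilon^Q\rangle+o_p(s),\qquad G=K_{h^P}-K_{h^P}*K_{h^Q}.$$

The support of $G$ shrinks to zero, and both $\|G\|_\infty$ and $\int|G'|$ are $O(1/h^P)$. A Riemann sum therefore shows that $(G*\tilde\varepsilon^P)(x)$ has variance $\sigma_P^2\int G^2/(m\varphi^P(x))+o(s^2)$. Here $\int G^2=\kappa(h^Q/h^P)/h^P$. Likewise, $\langle\tilde\varepsilon^Q\rangle$ has variance $\sigma_Q^2\int K^2/(nh^Q\varphi^Q(x))+o(s^2)$. The two sums are independent and their coefficients are $O(s^2)=o(s)$, so Lindeberg's theorem applies. ∎

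*Proof of Theorem 2.2(i).* Write $\omega_0=\omega(g^\tau,1)$. A constant $\delta$ shows that $\omega_0\ge c/\sqrt n$.

Given the source, the untruncated $\hat\xi(x)$ has mean squared error $(\mu_Q-\xi(x))^2+s_Q^2$. Conditionally on a pilot in $\mathcal E$, Lemmas S.2 and S.5 bound its expectation by $C\omega_0^2$. Truncation does not increase the error, and limits the contribution of $\mathcal E^c$ to $4M^2m^{-2}\le C\omega_0^2$.

Thus $U_Q=\hat\xi(x)-\xi(x)$ and $U_P=\hat g(x)-g(x)$ are independent, with $EU_Q^2\le C\omega_0^2$ and $EU_P^2\le C\epsilon_m^2$. The claim follows from
$$\hat r^Q(x)-\theta=g(x)U_Q+\xi(x)U_P+U_PU_Q.\qquad∎$$

*Proof of Theorem 2.2(ii).* Suppose two points of $\mathcal N$ have target values $\theta_0,\theta_1$, and their laws are at total variation distance at most $d$. Then every estimator has mean absolute error at least $(1-d)|\theta_0-\theta_1|/2$ at one of them. Every interval with the stated coverage has expected length at least $(1-2a-d)|\theta_0-\theta_1|$ at both. By Pinsker's inequality, it suffices to produce, for each term of (2.3), a pair with that separation and a small Kullback–Leibler divergence.

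*Step 1: the term $|\xi(x)|\epsilon_m$.* Let $u$ be an $\alpha$-bump at $x$ of width $m^{-1/(2\alpha+1)}$, and compare $(g,\xi)$ with $(g+u,\xi)$. By C2 and $n\le m$, the divergence is at most $Cc^2$. The target values differ by $c|\xi(x)|\epsilon_m$.

*Step 2: erasing the weak part of the source.* Let $\delta$ attain $\omega_0$. We construct $g_1\in H(\alpha,L/2)$ such that
$$|g_1|\le|g|,\qquad g_1=g\ \text{ wherever }|g|>C_2\tau,\qquad\|g_1\delta\|\le C.\tag{S.7}$$

Put $L_0=L/C_0$, $\ell=\lceil\alpha\rceil-1$ and $\vartheta=1/(8(\ell+1)D^2)$. Choose $b$ such that $1/b$ is an integer and $\tau\le L_0b^\alpha\le2^\alpha\tau$. If $\vartheta b<D\log n/n$, then $n\tau^2\le C$ because $\alpha>1/2$. In that case $\|g\delta\|^2\le1+n\tau^2M^2\le C$, and we take $g_1=g$.

Otherwise, partition $[0,1]$ into cells of length $b$. Call a target point *low* if $|g_i|\le\tau$. Call a cell *weak* if at least half of its target points are low.

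A weak cell $I$ contains at least $nb/(2D)$ low points, while an interval of length $2\vartheta b$ contains at most $2Dn\vartheta b$ points. We can therefore select $\ell+1$ low points in $I$ that are $\vartheta b$ apart. Interpolate the Taylor polynomial of $g$ at these points. This gives
$$|g|\le C(\alpha,D)L_0b^\alpha\le C_2\tau\quad\text{on }5I\cap[0,1],$$
where $5I$ is the concentric dilation. By equivalence of norms on polynomials, also $|g^{(j)}|\le C(\alpha,D)L_0b^{\alpha-j}$ there for $j\le\ell$.

Take a smooth nonnegative partition of unity $\{\chi_I\}$, with $\chi_I$ supported in $2I$ and $|\chi_I^{(j)}|\le C_jb^{-j}$. Let $\mathcal W$ consist of the weak cells and their neighbors, and set
$$g_1=g-\sum_{I\in\mathcal W}g\chi_I.$$
Leibniz's rule and the bounded overlap of the supports give $\|g_1\|_\alpha\le C'(\alpha,D)L_0$. Choose $C_0=2\max(1,C')$. The first two properties in (S.7) hold, and $g_1$ vanishes on the weak cells.

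In every other cell, match each low point $i$ to a distinct point $i'$ of the same cell that is not low. Then
$$g_i^2\delta_i^2\le2g_{i'}^2\delta_{i'}^2+C\tau^2b^{2\gamma}.$$
Since $\|g^\tau\delta\|\le1$ and $n\tau^2b\le C\log m$, summation gives
$$\|g_1\delta\|^2\le3+Cb^{2\gamma-1}\log m\le C.$$

*Step 3: the term $(|g(x)|+\epsilon_m)\omega_0$.* Put $y=|g(x)|+\epsilon_m$. If $|g(x)|>C_2\tau$, let $g'=g_1$. Otherwise, obtain $g'$ by adding to $g_1$ an $\alpha$-bump at $x$ of width $y^{1/\alpha}$, with the sign of $g_1(x)$. In both cases $g'\in H(\alpha,L)$, $|g'(x)|\ge cy$, and $\|g'-g\|_\infty\le C_*\tau$ for some $C_*\ge C_2$.

An added bump $u$ satisfies $\|u\delta\|^2\le Cy^2(ny^{1/\alpha}+\log n)$. This is bounded under (2.4), because then either $y\le2\epsilon_m$ or $n\log m\le m$. Without (2.4) it is at most $C\log m$.

Thus $\|g'\delta\|\le C$. For $c\le1/2$, the pairs $(g',\xi)$ and $(g',\xi+c\delta)$ lie in $\mathcal N$. Their divergence is at most $Cc^2$, and their target values differ by $c|g'(x)|\omega_0$. ∎

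*Proof of Theorem 2.3.* (i) Work on $\mathcal E$. If $w_1=0$, then all $w_k$ vanish by (S.6). In that case $B_Q=M$, and the claims about $\hat\xi(x)$ are trivial.

Otherwise, $\bar e/\lambda=o_p(\|w_1\|)$ because $\nu\to0$. By (S.2), outside an event of vanishing probability,
$$\|W\|\ge\|w_1\|/2,\qquad\sum_k\|w_k\|\le2\|w_1\|.\tag{S.8}$$
Since $\lambda\le C$, the bound on $\mu_Q$ follows from (S.4). The bound on $\mu_P$ is Taylor's theorem.

Next we show that no weight dominates. If $w_k\ne0$, Lemma S.3 gives $w_k/\|w_k\|=v\delta/\lambda_k$, with $\delta\in H(\beta,M)$ and $\|v\delta\|=\lambda_k$. Let $y=\max_i|v_i\delta_i|$.

The function $g\delta$ is $\gamma$-Hölder, so by (S.1) we have $|g\delta|\ge y/4$ on an interval of length $cy^{1/\gamma}$. Suppose that $y>4M\tau$ and that this length is at least $D\log n/n$. Then $|v_i|\ge|g_i|/2$ throughout the interval, and C2 gives $\lambda_k^2\ge cny^{2+1/\gamma}$. In all cases, therefore,
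$$y\le C\big\{\tau+(\log n/n)^\gamma+(\lambda_k^2/n)^{\gamma/(2\gamma+1)}\big\}.$$
By C3, $y/\lambda_k\le n^{-c}$ for all $k$. With (S.8), this gives $\max_i|W_i|/\|W\|\le4n^{-c}$.

Lemma S.1 also gives $\max_j|u_j|/\|u\|\to0$. Given the last two parts of the source sample, $N_P$ and $N_Q$ are independent weighted sums of i.i.d. errors. Lindeberg's theorem gives their conditional convergence to independent standard normal variables.

(ii) We have
$$\frac{\hat r^Q(x)-\mu_P\mu_Q}{\hat s}=\frac{t_PN_Q+t_QN_P+N_PN_Q}{\{(t_P+N_P)^2+(t_Q+N_Q)^2\}^{1/2}}.$$
Under the conditioning in (i), $t_P$ and $t_Q$ are fixed. This proves the first limit. The second follows by continuous mapping. That limit is a difference of independent squared normal variables, so it is not normal by Cramér's decomposition theorem.

(iii) By (i), each of $I_P$ and $I_Q$ misses its parameter with probability at most $a/2+o(1)$. This gives the coverage. For the length,
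$$|I|\le|I_P|\sup_{y\in I_Q}|y|+|I_Q|\sup_{y\in I_P}|y|,$$
and the two intervals are independent. As in the proof of Theorem 2.2(i), the expectations of these four factors are at most $C\epsilon_m$, $|\xi(x)|+C\omega_0$, $C\omega_0$ and $|g(x)|+C\epsilon_m$. ∎

*Proof of Corollary 4.1.* (i) Let $b_1=(\lambda^2/n)^{1/(2\beta+2q+1)}$. Let $b_2=\tau^{1/q}$ if $q>0$, and $b_2=0$ otherwise. For small $c$, the $\beta$-bumps at $x$ of widths $b_1$ and (if $q>0$) $cb_2$ are feasible for $\omega(g^\tau,\lambda)$. This gives the lower bound.

Let $b=\max(b_1,b_2)$. For large $C$, we have $|g|>\tau$ and $|g|\ge cb^q$ on $[x+Cb,x+2Cb]$. Apply Lemma S.1 to this interval. Every feasible $\delta$ then satisfies
$$\delta(x)\le Cb^\beta+C\lambda/(b^q\sqrt{nb})\le Cb^\beta.$$

(ii) Here $\tau\le C\epsilon_n$. If $\delta$ attains $\omega_0$, then $g\delta\in H(\alpha,C)$, and $|g\delta-g^\tau\delta|\le M\tau$. Lemma S.1 with window $n^{-1/(2\alpha+1)}$ gives
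$$|g(x)|\omega_0\le C(\epsilon_n+\epsilon_n\|g^\tau\delta\|+\tau)\le C\epsilon_n.$$
The remaining terms of $\Omega$ are at most $C\epsilon_m$. ∎

*Proof of Corollary 2.4.* Under-smoothing gives $B_P=o(s_P)$.

Suppose first that $g(x)\ne0$. On $\mathcal E$ we have $\omega(v,\lambda')\asymp(\lambda'^2/n)^{\beta/(2\beta+1)}$ for bounded $\lambda'\ge1/\log n$. The upper bound comes from Lemma S.2 and Corollary 4.1, and the lower bound from a bump. Hence, for a large constant $C$, Lemma S.3 gives
$$2\omega(v,\lambda)\le\omega(v,C\lambda)\le Cd_1+\|S_1\|_*\le Cd_1+\omega(v,\lambda).$$
By (S.8), with probability tending to one,
$$\lambda s_Q\asymp\omega(v,\lambda).\tag{S.9}$$
Thus $B_Q=O_p(\lambda s_Q)=o_p(s_Q)$. It follows that $\mu_P\mu_Q-\theta=o_p(s_Ps_Q(|t_P|+|t_Q|+1))$. Since $|t_P|\to\infty$, this is $o_p(\hat s)$, and Theorem 2.3(ii) applies.

If $g(x)=0$, Corollary 4.1 and Lemma S.2 give $\omega(v,\lambda)/\lambda\to0$ on $\mathcal E$. So $\hat\xi(x)\to\xi(x)$ and $s_Q\to0$ in probability. Also $\hat g(x)/s_P\xrightarrow{d}N(0,1)$, and therefore $\hat s/s_P\to|\xi(x)|$ in probability. Slutsky's lemma finishes the proof. ∎

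*Proof of Theorem 3.1.* For large $n$ we have $g^\tau=g$. The derivation of (S.9) applies to fixed $\lambda$, so $s_Q\asymp n^{-\beta/(2\beta+1)}$ with probability tending to one. Hence $\hat g(x)-g(x)=o_p(s_Q)$.

Put $N=-\operatorname{sign}(g(x))N_Q$. Theorem 2.3(i) gives
$$s_Q\{z_{1-a}+N+o_p(1)\}\le\frac{\theta-\underline\theta}{|g(x)|}\le2B_Q+s_Q\{z_{1-a}+N+o_p(1)\}.$$
The left inequality proves the coverage. On $\{N\le z_p\}$, the right side is at most $2(B_Q+\lambda\|W\|)+o_p(s_Q)$. By (S.3) and Lemma S.2, this is at most $(2+o_p(1))\omega(g,\lambda)$.

For the converse, let $\delta$ attain $\omega(g,\lambda)$, and put $\xi_\pm=\pm\operatorname{sign}(g(x))(1-\eta/2)\delta$. The target values differ by $(1-\eta/2)\Delta$. The mean vectors are at distance at most $(1-\eta/2)\sigma_Q(z_{1-a}+z_p)$.

Suppose a statistic $\underline\theta'$ has both properties with $1-\eta$. Then the test that rejects when $\underline\theta'>g(x)\xi_-(x)$ has size at most $a+o(1)$ under $\xi_-$, and power at least $p-o(1)$ under $\xi_+$. By the Neyman–Pearson lemma, its power is at most $\Phi(z_p-\eta(z_{1-a}+z_p)/2)+o(1)$. This is a contradiction. ∎

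*Proof of Theorem 3.2.* Put $b=(\log m/m)^{1/(2\alpha+1)}$ and $N=\lfloor b^{-1/2}/2\rfloor$. Use $\alpha$-bumps with a small constant $c_1$. Let $u_0$ be the bump at $x$ of width $n^{-1/(2\alpha+1)}$. Let $u_1,\dots,u_N$ be disjoint bumps of width $b$ in $[x+\sqrt b,x+2\sqrt b]$. They are also disjoint from $u_0$.

For $S\subset\{1,\dots,N\}$, put $g_S=u_0+\sum_{j\in S}u_j$, and let $\xi_\pm\equiv\pm M/2$. The pairs $(g_S,\xi_\pm)$ lie in $\mathcal F_0$, with target values $\pm c_1M\epsilon_n/2$.

Include each $j$ in $S$ independently with probability $N^{-2/3}$. Over both samples, the squared signal-to-noise ratio of each bump is at most $Cc_1^2\log m$. For either sign, the $\chi^2$ divergence of the mixture from the law with $S=\emptyset$ is therefore at most
$$\big(1+N^{-4/3}m^{Cc_1^2}\big)^N-1,$$
which tends to zero for small $c_1$. The two laws with $S=\emptyset$ have Kullback–Leibler divergence at most $Cc_1^2$. Also, $|S|\ge N^{1/3}/2$ with probability tending to one. Hence every estimator has mean absolute error at least $c\epsilon_n$ at some $(g_S,\xi_\pm)$ with $|S|\ge N^{1/3}/2$.

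Fix such an $S$, and put $r=c_1b^\alpha/25$, which is a constant multiple of $\tau$. Apply (2.2) with a large constant $\lambda$ and the deterministic pilot $v=g_S1\{g_S>24r\}$. This pilot satisfies (S.1), with $24$ in place of $A$, for every source within $r$ of $g_S$. By Lemma S.5 and the proof of Theorem 2.2(i),
$$\mathcal R(g_S,r)\le C\{\epsilon_n\,\omega(v,\lambda)+\epsilon_m\}.$$

The flat tops of the selected bumps contain at least $c|S|nb$ target points. At these points $v_i=c_1b^\alpha$, and they lie within $2\sqrt b$ of $x$. Comparing $\delta(x)$ with the smallest of the corresponding $|\delta_i|$ gives
$$\omega(v,\lambda)\le C\big\{b^{\gamma/2}+(|S|nb^{2\alpha+1})^{-1/2}\big\}.$$
Here $|S|nb^{2\alpha+1}\ge cn^{1/(12\alpha+6)-1/(16\alpha+8)}$. Both $\omega(v,\lambda)$ and $\epsilon_m/\epsilon_n$ are thus bounded by a negative power of $n$, which proves the theorem. ∎
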